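# Conformalized Interval Arithmetic with Heavily Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decisions depend on a sum of unknown labels, such as the cost of a route. Luo and Zhou construct conformal intervals for such sums by symmetric calibration. They bound the coverage loss by $\delta$, the largest fraction of groups meeting a given group. This paper shows that the loss is also controlled by the load $\rho$, the largest fraction of groups containing a given index. The load can tend to zero while $\delta$ stays near one. For arbitrary labels, the loss averaged over groups is at most
$$\min\Big\{\delta,\ C\sqrt{\rho\delta\log(e/\rho)},\ C\rho^{5/6}\log^{1/6}(e/\rho)\Big\}.$$
Examples attain the order of the first two terms, and of the third up to its logarithmic factor. For general scores, and already for quantile regression scores, the sharp order in $\rho$ is $\rho^{3/4}$. We also treat calibration and test sets of equal size. There, exact validity fails even for $N$ disjoint groups, and the worst loss has order $N^{-3/4}$.

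## 1 Introduction

Conformal prediction (Vovk, Gammerman, and Shafer 2005) attaches a distribution-free interval to the prediction of one label. Conformal Interval Arithmetic (CIA), due to Luo and Zhou (2025), does the same for the sum of the unknown labels in a group. Each index goes to the calibration set or the test set by a fair coin, so the two halves of a group have the same distribution. Their Theorem 1 gives coverage $1-\alpha$ for disjoint exchangeable groups. Their Theorem 2, which contains it, gives coverage $1-\alpha-\delta$ when each group meets at most a fraction $\delta$ of the groups.

This bound charges as much for one shared index as for a duplicated group. Take the rows and columns of an $n\times n$ table as groups. Every row meets every column, so $\delta=1/2$, and the guaranteed coverage is $1/2-\alpha$ however large the table is. Yet each cell lies in only a fraction $\rho=1/n$ of the groups.

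We show that a small $\rho$ is enough, with no change to the algorithm. Known concentration inequalities give a loss of order $\sqrt\rho$. The true exponent is larger, and it depends on the score. The contributions are as follows.

1. For the residual score of CIA, we prove the bound in the abstract. It is never weaker than the bound $\delta$, and it vanishes with $\rho$ whatever the value of $\delta$. The exponent $5/6$ is optimal.
2. For arbitrary scores we prove a loss of $O(\rho^{3/4})$. CIA with conformal quantile regression attains this order.
3. We determine the order of the worst loss under an equal-size split. Luo and Zhou use this split in their Algorithm 1, but their theorems do not cover it.

## 2 Preliminary and Problem Setup

We first recall the procedure, and then record what existing tools give.

### 2.1 Symmetric Calibration

Let $\mathcal I$ be the finite set of indices not used for training. Let $S_1,\dots,S_N\subseteq\mathcal I$ be the groups, not all empty; $N$ is the $K+1$ of Luo and Zhou. The groups, the labels $y_i$ and the predictions $\hat y_i$ are fixed. The only randomness is the split $\mathcal I=\mathcal I_{\rm cal}\sqcup\mathcal I_{\rm test}$. The *independent split* assigns the indices by independent fair coins.

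A *score* is a family of real functions $s_k$ on the subsets of $S_k$, fixed before the split. Write
$$X_k=s_k(S_k\cap\mathcal I_{\rm cal}),\qquad X_k'=s_k(S_k\cap\mathcal I_{\rm test}).$$
For $\alpha\in(0,1)$, put $r=\lceil(1-\alpha)N\rceil$. Let $Q_k$ be the $r$-th smallest among $\infty$ and the values $X_j$, $j\ne k$. Group $k$ is *missed* if $X_k'>Q_k$, that is, if at least $r$ of the other calibration scores are below $X_k'$.

The basic choice is the *residual score*
$$s_k(A)=\Big|\sum_{i\in A}e_i\Big|,\qquad e_i=y_i-\hat y_i. \tag{1}$$
For this score, group $k$ is missed exactly when the sum of its test labels lies outside the CIA interval $\sum_{i\in S_k\cap\mathcal I_{\rm test}}\hat y_i\pm Q_k$.

### 2.2 Problem Setup and a Naive Approach

We study the *coverage loss*
$$\Gamma=\frac1N\sum_{k=1}^N\mathbb P(X_k'>Q_k)-\alpha .$$
The *overlap* and the *load* are
$$\delta=\frac1N\max_k\#\{j\ne k:S_j\cap S_k\neq\emptyset\},\qquad \rho=\frac1N\max_i\#\{k:i\in S_k\}.$$
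They satisfy $1/N\le\rho\le\delta+1/N$. We put $\Lambda=\log(e/\rho)$. The letter $C$ denotes absolute constants, which may change from line to line.

Each coin affects at most $\rho N$ scores, so the tail bound of Gavinsky et al. (2015) applies and gives a benchmark.

**Proposition 1.** *Under the independent split, for any score and any $x>0$, the fraction of missed groups exceeds $\alpha+x$ with probability at most $2e^{-x^2/(2\rho)}$. In particular, $\Gamma\le2\sqrt\rho$.*

This approach treats every fluctuation of the threshold as a loss. Most of that fluctuation cancels in expectation.

## 3 Coverage under Bounded Load

The reasoning behind the main theorem has two steps. First, we replace the calibration quantile by a threshold built from a Lipschitz function of the scores. An index with a small residual then has a small effect on the threshold.

Second, in each group we average over a set of indices whose suitably normalized squared residuals sum to about $m$. This moves the threshold by about $\rho\sqrt m$. It also spreads out the score of the group, which reduces the remaining bias to $\rho^{3/4}m^{-1/4}$. The two costs balance near $m=\rho^{-1/3}$.

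**Theorem 1.** *Suppose*

*(a) the split is independent;*

*(b) the score is the residual score (1).*

*Then, for all groups, labels, predictions and $\alpha\in(0,1)$,*
$$\Gamma\le\min\Big\{\delta,\ C\sqrt{\rho\delta\Lambda},\ C\rho^{5/6}\Lambda^{1/6}\Big\}. \tag{2}$$

**Remark.** No exchangeability is assumed. For random data independent of the split, (2) holds conditionally on the data. If the groups, together with their pattern of shared indices, are exchangeable, then every group has coverage $1-\alpha-\mathbb E\Gamma$. Thus (2) contains Theorems 1 and 2 of Luo and Zhou. It is of smaller order than their bound whenever $\delta/(\rho\Lambda)\to\infty$.

Each of the three terms is needed.

**Theorem 2.** *Fix $\alpha\in(0,1/3)$ and $\gamma\in(2/3,1)$. There is $c>0$ such that, in the setting of Theorem 1, each of the following holds along some sequence of instances with $\rho\to0$:*

*(a) $\Gamma\ge c\rho^{5/6}$;*

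*(b) $\delta\asymp\rho^\gamma$ and $\Gamma\ge c\sqrt{\rho\delta\Lambda}$;*

*(c) $\delta>0$ and $\Gamma\ge(1-o(1))\delta$.*

By (c), the bound of Luo and Zhou cannot be improved by any constant factor if only $\delta$ is known. Listing the groups in uniformly random order makes them exchangeable and preserves $\Gamma$. Hence all our lower bounds also hold under their exchangeability assumption.

## 4 Extensions

We now relax each of the two assumptions of Theorem 1.

### 4.1 General Scores and Conformal Quantile Regression

Given quantile predictions $\hat y_i^{\rm lo}\le\hat y_i^{\rm hi}$, Luo and Zhou adapt the score of Romano, Patterson, and Candès (2019) to groups:
$$s_k(A)=\max\Big\{\sum_{i\in A}(\hat y_i^{\rm lo}-y_i),\ \sum_{i\in A}(y_i-\hat y_i^{\rm hi})\Big\}. \tag{3}$$
One index can now move the score of one group a lot and that of another very little. This changes the exponent.

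**Theorem 3.** *Under the independent split, every score satisfies*
$$\Gamma\le\min\big\{\delta,\ C\sqrt{\rho\delta\Lambda},\ C\rho^{3/4}\big\}.$$
*For each $\alpha\in(0,1/3)$, there are $c>0$ and instances with the score (3) such that $\rho\to0$ and $\Gamma\ge c\rho^{3/4}$.*

### 4.2 Equal-Size Splits

In the *equal-size split*, $|\mathcal I|$ is even and $\mathcal I_{\rm cal}$ is a uniformly random half of $\mathcal I$. Luo and Zhou remark that this split complicates their proof. In fact it changes the conclusion.

**Theorem 4.** *Under the equal-size split, every score satisfies $\Gamma\le C\rho^{3/4}$. In particular, disjoint groups have $\Gamma\le CN^{-3/4}$. For each $\alpha\in(0,1/3)$, there are $c>0$ and instances with disjoint groups and the residual score such that $N\to\infty$ and $\Gamma\ge cN^{-3/4}$.*

## 5 Related Work

**Symmetric Calibration.** The procedure, the bound $\delta$, and the idea of swapping the two halves of a group are due to Luo and Zhou (2025). We know of no later improvement of their bound. The first term of (2) is their argument averaged over the groups.

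**Conformal Prediction under Dependence.** Barber et al. (2023) bound coverage losses by total variation distances. For mixing time series, Oliveira et al. (2024) obtain a square-root loss by concentration. Barber and Pananjady (2025) sharpen it to a loss linear in the ratio of dependence range to sample size, which is the analogue of $\delta$. Noonan (2026) studies coverage fluctuations under independent clusters. The mixing and cluster results rely on most pairs of scores being nearly independent blocks of data, whereas here every pair of groups may intersect.

**Read-$k$ Families.** Our concentration tool is the inequality of Finner (1992). Gavinsky et al. (2015) prove the corresponding Chernoff bound.

**Quantile Linearization and Anti-Concentration.** The exponent $3/4$ is that of the remainder in the linearization of a sample quantile (Bahadur 1966; Kiefer 1967). Our $\rho^{3/4}$ upper bound adapts that argument by standard chaining. The passage to $5/6$ combines linearization with the Kolmogorov–Rogozin inequality (Rogozin 1961; Esseen 1968).

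## 6 Applications

**Group Average Prediction.** Suppose there are $d\ge2$ categorical features with $n$ levels each, and one group for each level of each feature. Then $\rho=1/n$. If every pair of levels from different features occurs in the data, then $\delta=1-1/d$. The earlier guarantee is coverage $1/d-\alpha$. Theorem 1 gives $1-\alpha-O(n^{-5/6}\log^{1/6}n)$, uniformly in $d$.

**Path Cost Prediction.** When the groups are paths, $\rho$ is at most the fraction of paths using the busiest edge. The overlap $\delta$ can exceed $\rho$ by a factor comparable to the path length. The last term of (2) does not involve path lengths.

## 7 Conclusion

Symmetric calibration remains nearly valid as long as no index belongs to a large fraction of the groups. The optimal exponent of the load is $5/6$ for the residual score. It is $3/4$ for quantile regression scores and for equal-size splits. We have not determined whether the factor $\Lambda^{1/6}$ in (2) is necessary, and we have not computed the constants $C$.

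## Appendix A: Auxiliary Results and Proof of Proposition 1

We write $\operatorname{avg}$ for $\frac1N\sum_{k=1}^N$.

### A.1 Concentration

Consider independent random variables, called *sources*. Each $k$ is given a set of sources, and each source belongs to at most $L=\rho N$ of these sets. A quantity indexed by $k$ is *local* if it is a function of the sources of $k$. Under the independent split, the coins are sources and $X_k,X_k'$ are local.

Finner's inequality states that nonnegative local $f_k$ satisfy $\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^L)^{1/L}$.

**Lemma 1.** *Let $V_k$ be local, with $|V_k|\le a$ and $\operatorname{avg}\mathbb EV_k^2\le v$. Put $\bar V=\operatorname{avg}(V_k-\mathbb EV_k)$. For $t>0$,*
$$\mathbb P\big(|\bar V|>2\sqrt{\rho vt}+\rho at\big)\le2e^{-t}.$$
*Consequently, $\|\bar V\|_4\le C(\sqrt{\rho v}+\rho a)$.*

*Proof.* Let $|\lambda|\le1/(\rho a)$. Finner's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
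$$\log\mathbb Ee^{\lambda\bar V}\le\frac1L\sum_k\big(\log\mathbb Ee^{\lambda\rho V_k}-\lambda\rho\,\mathbb EV_k\big)\le\lambda^2\rho v .$$
Apply Markov's inequality with $|\lambda|=\min\{\sqrt{t/(\rho v)},1/(\rho a)\}$. Integrating the tail gives the moment bound. ∎

**Lemma 2.** *Let $\mu_k$ be local random measures on $(0,1]$, each of total mass at most $a$. Suppose $\operatorname{avg}\mathbb E\mu_k$ is at most Lebesgue measure. Put $\kappa=a\rho$ and*
$$M(u)=\operatorname{avg}\,(\mu_k-\mathbb E\mu_k)((-\infty,u]).$$

*(i) The oscillation of $M$ on a fixed interval of length $x\ge\kappa$ has $L^4$ norm at most $C\sqrt{\kappa x}$.*

*(ii) Let $u_0\in\mathbb R$ and $h\ge\kappa$. Let $\zeta$ be any random variable, possibly dependent on $M$, with $\mathbb E(\zeta-u_0)^2\le h^2$. Then $\mathbb E|M(\zeta)-M(u_0)|\le C\sqrt{\kappa h}$.*

*(iii) If $a=1$, then with probability at least $1-C\rho$,*
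$$|M(u)-M(v)|\le C\big(\sqrt{\rho\Lambda|u-v|}+\rho\Lambda\big)\quad\text{for all }u,v .$$

*Proof.* For $u<v$ we have $\operatorname{avg}\mathbb E[\mu_k((u,v])^2]\le a(v-u)$. By Lemma 1, $\|M(v)-M(u)\|_4\le C\sqrt{\kappa(v-u)}$ whenever $v-u\ge\kappa$. Also, $M(u)+u$ is nondecreasing. Hence, for $u_1\le u\le u_2$,
$$M(u_1)-(u_2-u_1)\le M(u)\le M(u_2)+(u_2-u_1). \tag{4}$$

(i) Bisect the interval until the pieces have length in $[\kappa,2\kappa)$. The largest of the $2^j$ absolute increments at level $j$ has $L^4$ norm at most $C2^{j/4}\sqrt{\kappa x2^{-j}}$. Summing over $j$ bounds the oscillation on the finest grid. By (4), the remaining points add at most $4\kappa$.

(ii) Let $O_j$ be the oscillation on $[u_0-2^jh,u_0+2^jh]$. By Cauchy–Schwarz, Chebyshev's inequality and (i),
$$\mathbb E|M(\zeta)-M(u_0)|\le\mathbb EO_0+\sum_{j\ge1}\|O_j\|_2\,\mathbb P(|\zeta-u_0|>2^{j-1}h)^{1/2}\le C\sqrt{\kappa h}\sum_{j\ge0}2^{-j/2}.$$

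(iii) Apply Lemma 1 with $t=3\Lambda$ to each of the at most $9/\rho^2$ pairs of points in $\rho\mathbb Z\cap[0,1+\rho]$. Then use (4), and note that $M$ is constant on each side of $[0,1]$. ∎

### A.2 The Uniform Scale

We use the standard randomized probability integral transform. The variables $X_k$ and $X_k'$ have the same finitely supported law. Let $F(t)=\operatorname{avg}\mathbb P(X_k\le t)$. The *cell* of an atom $t$ of $F$ is the open interval $(F(t-),F(t))$.

Give each $k$ a new source $\xi_k$, uniform on $(0,1)$, and put
$$U_k=F(X_k-)+\xi_k\big(F(X_k)-F(X_k-)\big).$$
Define $U_k'$ from $X_k'$ in the same way. The average law of the $U_k$, and of the $U_k'$, is uniform on $(0,1)$. Moreover, $X_k\le t$ if and only if $U_k\le F(t)$, and $X_k<t$ if and only if $U_k\le F(t-)$.

Let $G$ and $G'$ be the processes $M$ of Lemma 2 for the point masses at $U_k$ and at $U_k'$. Put
$$D(u)=G(u)-G'(u)=\operatorname{avg}\big(\mathbf 1\{U_k\le u\}-\mathbf 1\{U_k'\le u\}\big).$$
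Let $\beta=r/N\ge1-\alpha$, and let $q$ be the $r$-th smallest $U_k$. The $U_k$ are almost surely distinct, so
$$q=\beta-G(q). \tag{5}$$
A missed group has $U_k'>q$. The fraction of missed groups is therefore at most $1-q-G'(q)=1-\beta+D(q)$. Hence
$$\Gamma\le\mathbb ED(q). \tag{6}$$
Since $G$ vanishes outside $(0,1)$, Lemma 2(i) also gives
$$\mathbb E\sup_uG(u)^2\le C\rho. \tag{7}$$

### A.3 Swaps

A *$k$-swap* is a second split, coupled with the first and having the same law, in which all assignments in $S_k$ are reversed. Under the independent split, we reverse these and change nothing else. Let $X_j^{(k)}$ be the calibration scores after the swap, and put
$$R_k=\#\{j\ne k:X_j<X_k\},\qquad R_k^*=\#\{j\ne k:X_j^{(k)}<X_k\}.$$
After the swap, the test score of group $k$ is $X_k$. Therefore
$$\mathbb P(X_k'>Q_k)=\mathbb P(R_k^*\ge r). \tag{8}$$

### A.4 Proof of Proposition 1

Put $u=\beta-x/2$. The claim is trivial if $u\le0$, so let $u>0$. Theorem 1.1 of Gavinsky et al. (2015) implies that an average of local indicators deviates from its mean by $y$ or more, in a given direction, with probability at most $e^{-2y^2/\rho}$.

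Thus $G(u)<x/2$ and $G'(u)>-x/2$, except with probability $2e^{-x^2/(2\rho)}$. The first inequality gives $q>u$. The second then bounds the missed fraction by $1-u+x/2\le\alpha+x$. Finally, $\int_0^\infty\min\{1,2e^{-x^2/2}\}\,dx<2$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The First Two Bounds

This part holds for any score. For every $x\ge0$, at most $N-r+x$ groups have $R_k\ge r-x$. Suppose that $\mathbb P(R_k^*-R_k>\eta N)\le\eta'$ for all $k$, where $\eta\ge0$. Then (8) gives $\Gamma\le\eta+\eta'$.

Let $\mathcal N_k$ be the set of other groups meeting $S_k$, and let $d=|\mathcal N_k|\le\delta N$. Only these groups contribute to $R_k^*-R_k$. This proves $\Gamma\le\delta$.

If $\delta\le\rho\Lambda$, the second bound follows from the first, so suppose $\delta>\rho\Lambda$. If $d=0$, then $R_k^*=R_k$. Otherwise, apply the transform of A.2 to the family $(X_j)_{j\in\mathcal N_k}$ alone, and multiply the resulting variables by $d/N$. Their point masses, with $\mu_j=0$ for $j\notin\mathcal N_k$, satisfy the hypotheses of Lemma 2 and lie in $(0,\delta]$. By part (iii), with probability at least $1-C\rho$,
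$$\sup_t\frac1N\Big|\sum_{j\in\mathcal N_k}\big(\mathbf 1\{X_j<t\}-\mathbb P(X_j<t)\big)\Big|\le C\sqrt{\rho\delta\Lambda}.$$
The same holds for $(X_j^{(k)})_{j\in\mathcal N_k}$, which has the same law. Subtracting the two sums at $t=X_k$ allows $\eta=C\sqrt{\rho\delta\Lambda}$ and $\eta'=C\rho$. This proves the second bound.

### B.2 The Third Bound

We may assume that $\rho$ is below a small absolute constant.

**Step 1: localization.** Let $\Omega$ be the event that Lemma 2(iii) holds for both $G$ and $G'$. Then $\mathbb P(\Omega^c)\le C\rho$. Fix $H=C_0\sqrt{\rho\Lambda}$, with an absolute $C_0\ge1$, so that $\sup|G|\le H$ on $\Omega$. Put $J=[\beta-2H,\beta+2H]$. By (5), $q\in J$ on $\Omega$.

Let $t_-$ and $t_+$ be the smallest and largest atoms whose cells meet $J$. They are deterministic, and they have three properties:

- If $U_k\in J$, then $X_k\in[t_-,t_+]$. The same holds for $U_k'$ and $X_k'$.
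- If $t\in[t_-,t_+)$, then $F(t)\in J$.
- $F(t_+)\ge\beta$, since otherwise the next cell would also meet $J$.

Suppose $t_-=t_+$. On $\Omega$, the $r$-th smallest calibration score is $t_+$, so every missed group has $X_k'>t_+$. Then $\Gamma\le1-F(t_+)-\alpha+C\rho\le C\rho$, and we are done. From now on, assume $w=t_+-t_->0$.

**Step 2: a Lipschitz threshold.** Define
$$\varphi(x)=\frac1w\int_{t_-}^{t_+}\mathbf 1\{x\le t\}\,dt,\qquad Z=\frac1w\int_{t_-}^{t_+}G(F(t))\,dt=\operatorname{avg}\big(\varphi(X_k)-\mathbb E\varphi(X_k)\big).$$
Let $\tau$ be $\beta-Z$, clipped to $[\beta-H,\beta+H]$. It is a function of the split alone. By (7), $\mathbb E(\tau-\beta)^2\le C\rho$.

On $\Omega$ no clipping occurs. Since $q$ and the points $F(t)$ lie in $J$, two applications of Lemma 2(iii) give, on $\Omega$,
$$|q-\tau|=|G(q)-Z|\le C(\rho\Lambda)^{3/4},\qquad|D(q)-D(\tau)|\le C(\rho\Lambda)^{7/8}.$$
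Since $|D|\le1$, (6) yields
$$\Gamma\le\operatorname{avg}\mathbb P(U_k\le\tau)-\operatorname{avg}\mathbb P(U_k'\le\tau)+C(\rho\Lambda)^{7/8}. \tag{9}$$

Put $c_i=\min\{1,|e_i|/w\}$. Reassigning index $i$ changes at most $\rho N$ scores, each by at most $|e_i|$. The function $\varphi$ is $(1/w)$-Lipschitz with values in $[0,1]$. Hence this reassignment changes $\tau$ by at most $\rho c_i$.

**Step 3: partial averaging.** Let
$$m=\rho^{-1/3}\Lambda^{-2/3},\qquad\sigma=\rho\sqrt{(m+1)\Lambda}.$$
For small $\rho$ we have $m\ge1$ and $2\sigma\le\sqrt\rho\le H$.

Call group $k$ *short* if $\sum_{i\in S_k}c_i^2\le m$, and in that case put $T_k=S_k$. Otherwise call it *long*, and fix $T_k\subseteq S_k$ with $m<\sum_{i\in T_k}c_i^2\le m+1$. Let $\mathcal F_k$ be generated by the coins outside $T_k$, and define
$$\tau_k=\mathbb E[\tau\mid\mathcal F_k],\qquad\Phi_k(u)=\mathbb P(U_k\le u\mid\mathcal F_k).$$

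By McDiarmid (1989), a function of independent variables with bounded differences $d_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum d_i^2)$. Applied conditionally on $\mathcal F_k$, this gives $\mathbb P(|\tau-\tau_k|>\sigma)\le2e^{-2\Lambda}\le\rho$. Since $\tau_k$ is $\mathcal F_k$-measurable,
$$\mathbb P(U_k\le\tau)\le\mathbb P(U_k\le\tau_k+\sigma)+\rho=\mathbb E[\Phi_k(\tau_k+\sigma)]+\rho\le\mathbb E[\Phi_k(\tau+2\sigma)]+2\rho. \tag{10}$$
The last expression uses the same argument $\zeta=\tau+2\sigma\in J$ for every $k$.

**Step 4: anti-concentration.** Write $\mathcal Q(Y,\lambda)=\sup_x\mathbb P(x\le Y\le x+\lambda)$. The Kolmogorov–Rogozin inequality states that, for independent $Y_i$ and $0<\lambda_i\le w$,
$$\mathcal Q\Big(\sum_iY_i,w\Big)\le Cw\Big(\sum_i\lambda_i^2\big(1-\mathcal Q(Y_i,\lambda_i)\big)\Big)^{-1/2}.$$
For a long group, apply it to $Y_i=e_i\mathbf 1\{i\in\mathcal I_{\rm cal}\}$, over those $i\in T_k$ with $e_i\neq0$. Take $\lambda_i=wc_i/2<|e_i|$, so that $\mathcal Q(Y_i,\lambda_i)=1/2$. Given $\mathcal F_k$, the event $X_k\in[t_-,t_+]$ confines $\sum Y_i$ to two intervals of length $w$. Therefore
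$$\mathbb P(U_k\in J\mid\mathcal F_k)\le a:=C/\sqrt m .$$

For long $k$, let $\mu_k$ be the conditional law of $U_k$ given $\mathcal F_k$, restricted to $J$. It depends only on the coins in $S_k\setminus T_k$, so it is local. For short $k$, let $\mu_k=0$. These measures satisfy the hypotheses of Lemma 2. Let $M$ be their process.

Put $\psi(u)=\min\{1,\max\{0,u\}\}$ and $\bar M(u)=\operatorname{avg}\Phi_k(u)-\psi(u)$. Then $\mathbb E\bar M(u)=0$ for every fixed $u$. For short groups $\Phi_k$ is deterministic, so
$$\bar M(u)-\bar M(\beta)=M(u)-M(\beta)\qquad(u\in J).$$
Apply Lemma 2(ii) with $u_0=\beta$, $\kappa=a\rho$ and $h=C\sqrt\rho$. It gives $|\mathbb E[\bar M(\zeta)]|\le C\rho^{3/4}m^{-1/4}$. Together with (10),
$$\operatorname{avg}\mathbb P(U_k\le\tau)\le\mathbb E\psi(\tau)+2\sigma+2\rho+C\rho^{3/4}m^{-1/4}.$$

The test sums obey the same anti-concentration bound. Repeating the argument for $U_k'$, with $\tau-2\sigma$ and the inequalities in (10) reversed, gives
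$$\operatorname{avg}\mathbb P(U_k'\le\tau)\ge\mathbb E\psi(\tau)-2\sigma-2\rho-C\rho^{3/4}m^{-1/4}.$$
Substituting both estimates in (9),
$$\Gamma\le C\big(\rho\sqrt{m\Lambda}+\rho^{3/4}m^{-1/4}+(\rho\Lambda)^{7/8}\big)\le C\rho^{5/6}\Lambda^{1/6}.\qquad∎$$

## Appendix C: Proof of Theorem 2

We first analyze idealized scores, and then realize them as residual scores. Implicit constants in the lower bounds may depend on $\alpha$ and $\gamma$. Throughout, put
$$\chi_k=\mathbf 1\{R_k^*\ge r\}-\mathbf 1\{R_k\ge r\}.$$

**The construction.** Take integers $b,m,\ell$, with $m$ large, $1\le\ell\le m$ and $\ell\equiv m\pmod2$. Let $g\in\{1,m\}$. This theorem uses $g=1$, and Theorem 3 uses $g=m$.

Divide $n=bm$ indices into $b$ blocks of size $m$. Let $\varepsilon_i=1$ for calibration indices and $\varepsilon_i=-1$ for test indices. Let $W_k$ be the sum of the $\varepsilon_i$ over block $k$. Each group receives its own number $\theta\in(0,1)$, and these numbers are distinct.

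| Groups | Number | Calibration score |
|---|---|---|
| singletons $\{i\}$ | $n$ | $g\varepsilon_i+\theta$ |
| blocks | $b$ | $W_k-\ell+\theta$ |
| padding, disjoint from all others | $N-n-b$ | $-1+\theta$ |

Test scores are obtained by replacing $\varepsilon$ with $-\varepsilon$. Scores of different groups never coincide. We have $\rho=2/N$ and $\delta=m/N$.

Call a block *active* if $0\le W_k-\ell<g$, and let $p$ be the probability of this event. Assume $b\ge40m/p^2$. Let $A$ be the number of active blocks, and let $A^+$ be the number of scores above $g$. Their laws do not depend on $N$. Choose $N$ so that
$$N-r=\lfloor\alpha N\rfloor=\lceil\mathbb EA^++bp/2\rceil .$$
Since $n/2\le\mathbb EA^+\le n/2+b$, we have $N\asymp n$. Since $\alpha<1/3$, we also have $N\ge r\ge\frac{1-\alpha}{2\alpha}n\ge n+b$ for large $m$.

**The effect of a swap.** Exactly $\lfloor\alpha N\rfloor$ groups have $R_k\ge r$. By (8), $N\Gamma\ge\sum_k\mathbb E\chi_k-1$. There are four cases.

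- A padding group has $R_k^*=R_k$. So does a block with $W_k-\ell\ge g$. Such a block occurs only for $g=1$, and by parity its score exceeds every possible singleton score.
- A block with $W_k<\ell$ lies below all padding groups, again by parity. Hence $R_k,R_k^*<n+b\le r$, and $\chi_k=0$.
- A singleton has $|R_k^*-R_k|\le1$. So $\chi_k=-1$ requires $R_k=r$, which holds for at most one group.
- An active block has $(m-W_k)/2$ of its own singletons below it before the swap, and $(m+W_k)/2$ afterwards. Hence $R_k^*-R_k=W_k\ge\ell$.

The active blocks have ranks $R_k=N-A^+-A,\dots,N-A^+-1$. These include $r-\ell,\dots,r-1$ whenever
$$A^+\le N-r\quad\text{and}\quad A^++A\ge N-r+\ell. \tag{11}$$
In that case at least $\ell$ blocks have $\chi_k=1$.

Each of $A^+$ and $A^++A$ is a sum of two binomial counts, with $n$ and $b$ trials. Each therefore has variance at most $2(n/4+b/4)\le n$. Also $\ell+1\le bp/4$. By Chebyshev's inequality, (11) fails with probability at most $(4+16)n/(bp)^2$. We conclude that
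$$N\Gamma\ge\ell\Big(1-\frac{20m}{bp^2}\Big)-2. \tag{12}$$

**Realization by residuals.** Let $g=1$. Add $2m$ to all scores, which makes them positive and preserves their order. Give each of the $n$ indices residual $2$. Each idealized score is then the residual sum plus a constant $z_k$ that depends only on the group.

Add to group $k$ a further $\nu$ private indices, each with residual $2z_k/\nu$. This changes neither $\rho$ nor $\delta$. As $\nu\to\infty$, their calibration sum and their test sum both tend to $z_k$ in probability. Idealized scores of different groups never tie, so the coverage probabilities converge. For large $\nu$, (12) therefore holds for the residual score, with $-3$ in place of $-2$.

**The parameters.** Let $m\to\infty$. For $g=1$ and $\ell=O(\sqrt{m\log m})$, Stirling's formula gives $p\asymp m^{-1/2}e^{-\ell^2/(2m)}$.

(a) Take $m=\ell^2$ and $b=\lceil40m/p^2\rceil\asymp m^2$. Then $N\asymp m^3$, and $\Gamma\gtrsim\sqrt m/N\asymp\rho^{5/6}$.

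(b) Choose $\eta>0$ with $2+\eta^2<\gamma/(1-\gamma)$. Take $\ell=\eta\sqrt{m\log m}+O(1)$ and $b=\lceil m^{\gamma/(1-\gamma)}\rceil$. Then $m/p^2\asymp m^{2+\eta^2}=o(b)$ and $\delta\asymp\rho^\gamma$. Hence $\Gamma\gtrsim\ell/N\asymp\sqrt{\rho\delta\Lambda}$.

(c) Take $\ell=m$, so that $p=2^{-m}$, and take $b=m^24^m$. Then $\Gamma\ge(m-23)/N=(1-23/m)\delta$. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** The first two bounds were proved in B.1. By (5) and (7), $\mathbb E(q-\beta)^2\le C\rho$. Since $\mathbb ED(\beta)=0$, (6) and Lemma 2(ii) give
$$\Gamma\le\mathbb E|G(q)-G(\beta)|+\mathbb E|G'(q)-G'(\beta)|\le C\sqrt{\rho\sqrt\rho}=C\rho^{3/4}.$$

**Lower bound.** Use the construction of Appendix C with $g=m=\ell^2$. Now $p=\mathbb P(W_k\ge\sqrt m)$ is bounded away from zero. With $b=\lceil40m/p^2\rceil$, we get $N\asymp m^2$. By (12), $\Gamma\gtrsim\sqrt m/N\asymp\rho^{3/4}$.

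It remains to realize these scores in the form (3). The pair $(\hat y_i^{\rm lo}-y_i,\ y_i-\hat y_i^{\rm hi})$ can be any pair with nonpositive sum. Give each of the $n$ shared indices the pair $(-2m,-2)$. Reverse the sign convention, so that $\varepsilon_i=-1$ on calibration indices; the law of $\varepsilon$ is unchanged. Up to additive constants, the first sum in (3) is $m\varepsilon_i$ for a singleton, and the second sum is $W_k$ for a block.

As in Appendix C, private indices add to the two sums, in the limit, any pair of constants with nonpositive sum. For singletons and padding groups, choose the first constant to give the desired score, and make the second so negative that it never attains the maximum. For blocks, do the opposite. The same limiting argument completes the proof. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** Draw a uniformly random perfect matching of $\mathcal I$. In each pair, choose the calibration index by an independent fair coin. By symmetry, this produces the equal-size split.

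Condition on the matching. Each coin affects at most $2\rho N$ groups. Reversing all coins exchanges $X_k$ and $X_k'$, so they have the same conditional law. These are the only facts about the split used in A.1, A.2 and the $\rho^{3/4}$ bound of Appendix D. That bound therefore holds conditionally, with load $\min\{2\rho,1\}$. Average over the matching.

**The construction.** Let $\ell\to\infty$, and put
$$m=\ell^2,\qquad b=1000m,\qquad n=bm,\qquad z=(m-\ell)/2 .$$
The groups are pairwise disjoint, cover $\mathcal I$, and are of three kinds:

- $b$ blocks of $m$ indices. Every index of block $k$ has residual $1+\theta_k$, where the $\theta_k\in(0,1/(4m))$ are distinct.
- $n$ *high* singletons, with distinct residuals in $(z+\frac12,z+1)$.
- $N-n-b$ *low* singletons, with distinct residuals in $(0,1)$.

Nonzero scores of different groups are distinct. Let $p_0>0.15$ be the probability that a standard normal variable is below $-1$. Choose $N$ so that
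$$N-r=\lfloor\alpha N\rfloor=\lceil n/2+b(1-p_0/2)\rceil$$
and $|\mathcal I|$ is even. This is possible because at least two consecutive $N$ satisfy the equation. For large $\ell$ we have $N\ge n+b$ and $N\asymp|\mathcal I|\asymp n\asymp\ell^4$.

**The ranks.** Let $n_k$ be the number of calibration indices in block $k$. Call the block *active* if $1\le n_k\le z$. Let $A$ count the active blocks, and let $A^+$ count the scores above $z+\frac12$. As before, the active blocks have ranks $N-A^+-A,\dots,N-A^+-1$.

The assignments of any $j$ indices are within total variation distance $4j/|\mathcal I|$ of independent fair coins (Diaconis and Freedman 1980). Apply this with $j=2m$, together with the central limit theorem and Chebyshev's inequality. The fraction of blocks with $n_k>z$ then tends to $1-p_0$ in probability. The fraction with $n_k=0$ tends to zero.

The number of high singletons in $\mathcal I_{\rm cal}$ has mean $n/2$ and variance at most $n/4$. It is within $bp_0/4$ of its mean, except with probability $4/(1000p_0^2)<1/5$. So, for large $\ell$, there is an event $\mathcal E$ of probability at least $3/4$ on which (11) holds and at least $n/4$ high singletons are in $\mathcal I_{\rm cal}$.

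The number of zero scores is at most $b$ plus the number of singletons in $\mathcal I_{\rm test}$. By Chebyshev's inequality, it exceeds $r\ge2N/3$ with probability $O(1/N)$. When it does not, exactly $N-r$ groups have $R_k\ge r$. Hence (8) gives
$$N\Gamma\ge\sum_k\mathbb E\chi_k-O(1)$$
for any choice of $k$-swaps.

**The swaps.** Reverse the assignments in $S_k$. This increases $|\mathcal I_{\rm cal}|$ by $d=|S_k|-2|S_k\cap\mathcal I_{\rm cal}|$, which may be negative. Restore the balance by moving $|d|$ uniformly chosen indices outside $S_k$ from the larger side to the smaller.

A pattern on $S_k$ and its reverse are equally likely. Given the new pattern, the calibration set outside $S_k$ is uniform among sets of the required size. So this is a $k$-swap. There are three cases.

- For a singleton, only one other score changes. As before, the singletons contribute at least $-1$ to $\sum_k\chi_k$.
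- A block with $n_k>z$ exceeds every possible singleton score. Hence $R_k,R_k^*\ge N-b\ge r$, and $\chi_k=0$.
- A block with $n_k\le z$ has $d\ge\ell$. The other scores can only decrease, so $\chi_k\ge0$. If the block is active, each high singleton that is moved adds one to $R_k^*$.

On $\mathcal E$, the high singletons form at least a fraction $2\eta$ of the calibration indices outside any block, where $\eta\in(0,1/2)$ depends only on $\alpha$. Condition on a split in $\mathcal E$. By Chebyshev's inequality for the hypergeometric law, each active block has $R_k^*-R_k\ge\eta\ell$ with probability $1-o(1)$, uniformly in the split and the block.

By (11), the $\lfloor\eta\ell\rfloor$ ranks just below $r$ belong to active blocks. Therefore
$$N\Gamma\ge\big(\tfrac34-o(1)\big)\lfloor\eta\ell\rfloor-O(1)\gtrsim N^{1/4}.\qquad∎$$
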